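\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Confirmation bias when few agents read the news}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the social learning model of Fernandes (2023), agents read ambiguous public signals in line with their opinions and end up at one of two biased consensuses. If they share a prior and a bias, the probability of the worse consensus is the same in every network. I show that this depends on everybody seeing the signals, and I determine how far that probability can fall when they do not. I keep the common bias and a common symmetric prior, take the network to be undirected, and show the signals only to one reader or to a group of symmetrically placed readers. For parameters under which both consensuses are possible, there are three results. i) If large networks look transient from the readers' position, the probability of the worse consensus tends to zero. ii) With one reader and at most quadratic volume growth, it stays bounded away from zero. With one reader, transience is therefore necessary and sufficient in Cayley graphs, and large tori succeed exactly in dimension three or more. iii) The probability is at least $\exp(-O(1/\phi))$, where $\phi$ is the readers' total influence, and well-mixing networks attain this order. Its least value among such societies of $n$ agents is $\exp(-\Theta(n^2))$.
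\end{abstract}

\maketitle

\section{Introduction}

On technical questions, such as the efficacy of a vaccine, few people follow the evidence as it arrives. Most learn about it from acquaintances. Those who do follow it are not free of confirmation bias: when a report can be read in two ways, they tend to choose the reading that they already believe. One might expect a society that depends on one such reader to do no better than that reader would do alone. In this study, I show that it can do far better, and that the shape of the network decides whether it does.

The starting point is the model of Fernandes (2023). Agents observe public signals about a state $\theta$, interpret the ambiguous ones, and average their beliefs with their neighbors. Society converges to a left-biased or a right-biased consensus. The quantity of interest is the probability $p$ of the one closer to $\theta$, and I call $1-p$ the \emph{error}. Fernandes studies $p$ by simulation. His first finding is \emph{topology neutrality}: if agents have the same prior and the same bias, they all read the signals alike and the network plays no role. At his parameters, $p$ is then about $0.7$. Adding partisans raises it to at most $0.936$ in the cases he reports.

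I add no partisans. I change only one assumption: the signals are seen by a subset of the agents, the \emph{audience}, which is a single reader or a group of readers in symmetric positions. The network is undirected and the common prior favors neither side. Each reading now spreads through the network, and part of it comes back to the reader. I call the part that is present after $r$ periods the \emph{echo} $K(r)$. With a full audience the echo never fades. With one reader, it is the return probability of a random walk.

The main result is that $p\to1$ whenever the echoes of a sequence of networks converge to a summable limit, that is, whenever the limiting walk is transient. Agents may be fully biased, and ambiguous signals may be arbitrarily frequent. Nothing is assumed about degrees, mixing times or the network far from the audience. In the other direction, if the network grows at most quadratically around a single reader, then the error stays bounded away from zero. Thus one reader fails with positive probability in a line, a wheel or a planar grid of any size, but succeeds with probability tending to one in a three-dimensional torus.

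I then ask how small the error can be. It is at least of order $\exp(-C/\phi)$, where $\phi$ is the total social influence of the audience. Complete networks, expanders and tori of dimension at least three attain this bound up to the constant in the exponent. Among societies of $n$ agents, the least error is $\exp(-\Theta(n^2))$. This order is attained when the only reader has one friend and everybody else is linked to one another.

All of these results concern which consensus is selected. The selected consensus remains biased.

Section 2 discusses related work and Section 3 presents the model. Section 4 states the general results, and Section 5 applies them to classic networks. Section 6 concludes. Appendix A contains auxiliary lemmas, and Appendix B proves the propositions and corollaries.

\section{Literature review and contribution}

Rabin and Schrag (1999) show that an individual with confirmation bias can become certain of a false hypothesis. Fryer, Harms and Jackson (2019) obtain such outcomes from the interpretation of ambiguous evidence. Fernandes (2023) combines their interpretation rule with the network updating of Jadbabaie et al.\ (2012), and his is the closest work to this one. The model with a full audience, the two consensus values and the question of determining $p$ are all his. Sikder et al.\ (2020), Gallo and Langtry (2020), and Rodr\'iguez Farr\'es and Cerquides (2026) study related distortions in networks, which work through rejected information, severed links and shared interpretations, respectively. I know of no published analytic result on how $p$ depends on the network.

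The idea that news reaches most people through intermediaries goes back to Katz and Lazarsfeld (1955). It is also known that limiting what agents observe can improve social learning; see Bala and Goyal (1998), Sgroi (2002), and Arieli, Sandomirskiy and Smorodinsky (2020). In those studies, as in Golub and Jackson (2010), a large society does well because it draws on many independent sources. Here there is one source, and agents outside the audience have no information of their own. They help by absorbing the reader's past interpretations.

Mathematically, the readings form a binary process that sometimes copies the sign of a weighted sum of its past. With equal weights, this is the voting model of Hisakado and Mori (2011). With summable weights and a smooth response, it is a binary autoregressive chain; see Comets, Fern\'andez and Ferrari (2002) and Gallo and Takahashi (2014). That literature asks whether the stationary law is unique, and summability alone does not ensure it (Hulse, 2006; see also Bramson and Kalikow, 1993). Its criteria do not apply here, because the response is discontinuous and the weights of a finite network are never summable. My contribution is to show that summability of the \emph{limiting} weights is nevertheless enough to select the better consensus, and to find the optimal order of the error.

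The proofs use three ideas from percolation theory. These are the comparison of two partial derivatives through pivotal events (Aizenman and Grimmett, 1991), sprinkling, and the principle that small influences force a sharp threshold (Russo, 1982; Bourgain et al., 1992; Talagrand, 1994). The work lies in proving that the influences are small.

\section{The model}

\subsection{Network structure}
The network is a connected undirected simple graph $G=(N,g)$ with $n\ge2$ agents. Agent $i$ has degree $d_i$, and $\hat g_{ij}=g_{ij}/d_i$. For a fixed $b\in(0,1)$, let
\[
W=b\,\mathbb{I}+(1-b)\hat g .
\]
The social influence of agent $i$ is the stationary probability $\pi_i=d_i/\sum_j d_j$. The audience is a nonempty set $A\subseteq N$ of \emph{readers}, with influence $\phi=\sum_{i\in A}\pi_i$.

\begin{definition}[homogeneous audience]
The audience is \textbf{homogeneous} if, for every $r\ge0$, the number
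\[
K(r)=\sum_{j\in A}(W^r)_{ij}
\]
is the same for all $i\in A$. The sequence $K$ is its \textbf{echo}.
\end{definition}

A single reader is homogeneous in any network. So is the full audience $A=N$, and so is any orbit of a group of automorphisms of $G$. \emph{All audiences in this paper are homogeneous.}

\subsection{Signals, initial beliefs and opinions}
The state is $\theta\in(0,1)$, with $\theta\ne\frac12$. Signals $s_1,s_2,\dots$ are independent. A signal is ambiguous with probability $\mu\in(0,1)$, equals $1$ with probability $(1-\mu)\theta$, and equals $0$ otherwise. Agent $i$ holds a Beta belief with parameters $(\alpha_{i,t},\beta_{i,t})$ and has opinion $y_{i,t}=\alpha_{i,t}/(\alpha_{i,t}+\beta_{i,t})$. All agents start from the same symmetric prior, so $\alpha_{i,0}=\beta_{i,0}$.

\subsection{Interpretation of ambiguous signals}
All agents have the same bias $\gamma\in(\frac12,1]$. Let $u_1,u_2,\dots$ be independent uniform draws on $[0,1]$, independent of the signals. As in Fernandes (2023), they are common to all agents. Reader $i$ takes an unambiguous signal at face value. She reads an ambiguous signal at date $t$ as $1$ if and only if
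\[
u_t\le\gamma\,\one\{y_{i,t-1}\ge\tfrac12\}+(1-\gamma)\,\one\{y_{i,t-1}<\tfrac12\}.
\]
Let $s^{(1)}_{i,t}$ and $s^{(0)}_{i,t}$ indicate that she reads $1$ and $0$, respectively. For $i\notin A$, both are zero.

\subsection{Belief evolution}
The vectors of parameters follow
\begin{equation}\label{eq:update}
\alpha_{t+1}=W\alpha_t+b\,s^{(1)}_{t+1},\qquad \beta_{t+1}=W\beta_t+b\,s^{(0)}_{t+1}.
\end{equation}
When $A=N$, this is the model of Fernandes (2023). Its two consensus values are
\[
y_l=(1-\mu)\theta+\mu(1-\gamma),\qquad y_r=(1-\mu)\theta+\mu\gamma .
\]
The less-biased one is $y_r$ if $\theta>\frac12$ and $y_l$ if $\theta<\frac12$. I assume throughout that $y_l<\frac12<y_r$, so that both can emerge. Put
\[
c=\mu(2\gamma-1),\qquad m=(1-\mu)|2\theta-1|,\qquad \kappa=c-m,\qquad q=\tfrac12(1-c-m).
\]
Here $c$ measures the pull of the bias and $m$ the pull of the evidence. Under the assumptions above, $m$, $\kappa$ and $q$ are positive. The parameters $(\theta,\mu,\gamma,b)$ are fixed, and all constants may depend on them.

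\section{Theoretical results}

\subsection{The role of the echo}
Code a reading as $+1$ if it favors the side of $\frac12$ on which $\theta$ lies, and as $-1$ otherwise.

\begin{lemma}[reduction]\label{lem:reduction}
All readers make the same reading $\xi_t\in\{-1,1\}$ at date $t$. There are i.i.d.\ variables $\omega_t$ with $\PP(\omega_t=\pm1)=\frac12(1-c\pm m)$ and $\PP(\omega_t=0)=c$ such that
\begin{equation}\label{eq:reduced}
\xi_{t+1}=\begin{cases}\omega_{t+1}&\text{if }\omega_{t+1}\ne0,\\ \operatorname{sign}(x_t)&\text{if }\omega_{t+1}=0,\end{cases}
\qquad\text{where } x_t=\sum_{s=1}^tK(t-s)\,\xi_s .
\end{equation}
Ties are \emph{favorable}, $\operatorname{sign}(0)=1$, if $\theta>\frac12$. They are \emph{adverse}, $\operatorname{sign}(0)=-1$, if $\theta<\frac12$.
\end{lemma}

Restricting the audience does not change the possible outcomes.

\begin{proposition}[characterization]\label{prop:two}
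Almost surely, either all opinions converge to $y_r$ or all converge to $y_l$. The probability of the less-biased consensus is $p=\PP(x_t\to+\infty)$.
\end{proposition}

\begin{example}[full audience]
If $A=N$, then $K\equiv1$ in every network, which is topology neutrality. Here $x_t$ is a walk on the integers. From just above the decision threshold, it ever crosses down with probability $r_+=\frac{1-c-m}{1+c+m}$. From just below, it ever crosses up with probability $r_-=\frac{1-c+m}{1+c-m}$. Hence $p=\frac{1-r_+}{1-r_+r_-}$ under favorable ties, and $p$ is $r_-$ times this value under adverse ties. The average over the states $\theta$ and $1-\theta$ is $\frac12(1+m/c)$. For $\mu=0.6$, $\gamma=1$ and $\theta\in\{0.2,0.8\}$, it equals $0.7$.
\end{example}

\subsection{Transient and low-dimensional networks}
Consider a sequence of networks and audiences, indexed by their size $n$ along any infinite set of sizes. Write $K_n$ for the echoes and $p_n$ for the probabilities of the less-biased consensus.

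\begin{definition}[transience]
The sequence is \textbf{transient} if every pointwise limit $K_\infty$ of a subsequence of $(K_n)$ satisfies $\sum_{r\ge0}K_\infty(r)<\infty$.
\end{definition}

Suppose, for instance, that there is one reader and that the balls around her converge to those of an infinite locally finite graph. The definition then says that the simple random walk on this graph is transient.

\begin{proposition}[transient networks]\label{prop:transient}
Along every transient sequence, $p_n\to1$.
\end{proposition}

The intuition is that a reader's opinion has two parts. One is the echo of her recent readings, and the other is a slowly moving social average. If the echo is summable, a run of clear signals can overturn the first part, so she changes sides many times before the second part matters. She spends more time on the correct side, and the social average drifts that way.

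Two difficulties separate this intuition from a proof. First, the interpretation rule is discontinuous, so an arbitrarily faint echo can change a reading and start a cascade. Second, pointwise convergence says little about intermediate time scales, on which $K_n-\phi_n$ may have unbounded total mass. Lemma \ref{lem:boost} handles the first difficulty. It shows that a small permanent shift of the reader's threshold, applied outside long runs of equal readings, is worth less than a small improvement in the evidence. Lemma \ref{lem:small} handles the second, by bounding the effect of any one signal uniformly over its date.

If the network is too narrow to carry old readings away, first impressions keep their force.

\begin{proposition}[lock-in]\label{prop:lockin}
For every $Q$ there is $\varepsilon_Q>0$ with the following property. If there is a single reader $o$ and
\begin{equation}\label{eq:growth}
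\sum_{j:\ \operatorname{dist}(o,j)\le r}d_j\le Q(r+1)^2\qquad\text{for all }r\ge0,
\end{equation}
then $1-p\ge\varepsilon_Q$, whatever the size of the network.
\end{proposition}

\subsection{The size of the error}
The next result limits what any choice of network and audience can achieve.

\begin{proposition}[lower bound]\label{prop:lower}
For every network and every homogeneous audience,
\[
1-p\ \ge\ q\exp\Big(-\frac{4}{\kappa^2\phi}\Big).
\]
\end{proposition}

The exponent has the right order whenever the echo settles to its limit $\phi$ at a uniformly summable rate.

\begin{proposition}[matching upper bound]\label{prop:upper}
Let $\Lambda$ be a function with $\Lambda(R)\to0$ as $R\to\infty$. There is $C=C(\Lambda)$ such that
\[
1-p\le C\exp\Big(-\frac1{C\phi}\Big)
\]
for every network and homogeneous audience that satisfy
\begin{equation}\label{eq:tail}
\sum_{r\ge R}|K(r)-\phi|\le\Lambda(R)\qquad\text{for all }R\ge1 .
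\end{equation}
\end{proposition}

Accuracy comes at the cost of speed. Each agent's total $\alpha_{i,t}+\beta_{i,t}$ grows at the long-run rate $b\phi$, against $b$ under a full audience.

\section{Consensus type in classic networks}

The torus $\mathbb{Z}_\ell^D$, with $\ell\ge3$, has $n=\ell^D$ agents. For $D=1$ it is the network that Fernandes calls the wheel. All tori are regular, so a single reader has influence $1/n$ in each of them. Her fate nevertheless depends on the dimension.

\begin{corollary}[tori]\label{cor:tori}
Fix $D$ and let $\mathbb{Z}_\ell^D$ have one reader. If $D\le2$, then $1-p$ is bounded away from zero. If $D\ge3$, then $1-p=\exp(-\Theta(n))$ as $\ell\to\infty$.
\end{corollary}

Tori are Cayley graphs, and in that class the criterion of Proposition \ref{prop:transient} is exact.

\begin{corollary}[Cayley graphs]\label{cor:cayley}
Along a sequence of connected Cayley graphs of finite groups, each with one reader, $p_n\to1$ if and only if the sequence is transient.
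\end{corollary}

The last corollary identifies a best network, up to the constant in the exponent. Call a complete network on $n-1$ agents with one pendant agent attached the \emph{$n$-paw}. For $n=4$, it is network (H) of Fernandes (2023).

\begin{corollary}[best networks]\label{cor:best}
(a) Fix $\lambda_*<1$. Over networks in which all eigenvalues of $W$ other than $1$ have modulus at most $\lambda_*$, we have $1-p=\exp(-\Theta(1/\phi))$ as $\phi\to0$. This covers every audience in a complete network.

(b) The least error over all undirected networks of $n$ agents and all homogeneous audiences is $\exp(-\Theta(n^2))$. The $n$-paw whose only reader is the pendant agent attains this order.
\end{corollary}

For general networks, the converse of Proposition \ref{prop:transient} is false. This is why \eqref{eq:growth} is imposed at every radius.

\begin{example}[a distant crowd]
Put the reader at one end of a line of $\ell$ agents, and link the other end to one member of a complete network. Fix $\ell$ and let the complete network grow. The echo converges to the return probability of a walk that is killed on leaving the line, which is summable. By Proposition \ref{prop:transient}, some size gives $p\ge1-1/\ell$. Letting $\ell\to\infty$ yields a sequence with $p_n\to1$ whose limiting echo is that of the recurrent half-line.
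\end{example}

\section{Conclusions}

When identical biased agents all follow the news, talking to one another does nothing for them. When only a few follow it, the others can absorb their early mistakes. Under a common symmetric prior and a homogeneous audience, transience of the network suffices for the less-biased consensus to emerge with probability tending to one. The error can be exponentially small in the inverse influence of the audience, and no smaller.

The results are asymptotic, and I have not optimized the constants, so they say little about networks of three or four agents. They do not cover directed networks, readers in asymmetric positions or priors that lean to one side. An exact criterion for arbitrary sequences of networks also remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aizenman, M. and G. Grimmett (1991): ``Strict monotonicity for critical points in percolation and ferromagnetic models,'' \emph{Journal of Statistical Physics}, 63, 817--835.

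Arieli, I., F. Sandomirskiy, and R. Smorodinsky (2020): ``On social networks that support learning,'' arXiv:2011.05255.

Bala, V. and S. Goyal (1998): ``Learning from neighbours,'' \emph{Review of Economic Studies}, 65, 595--621.

Bourgain, J., J. Kahn, G. Kalai, Y. Katznelson, and N. Linial (1992): ``The influence of variables in product spaces,'' \emph{Israel Journal of Mathematics}, 77, 55--64.

Bramson, M. and S. Kalikow (1993): ``Nonuniqueness in $g$-functions,'' \emph{Israel Journal of Mathematics}, 84, 153--160.

Comets, F., R. Fern\'andez, and P. A. Ferrari (2002): ``Processes with long memory: regenerative construction and perfect simulation,'' \emph{Annals of Applied Probability}, 12, 921--943.

Fernandes, M. R. (2023): ``Confirmation bias in social networks,'' \emph{Mathematical Social Sciences}, 123; arXiv:2207.12594.

Fryer, R. G., P. Harms, and M. O. Jackson (2019): ``Updating beliefs when evidence is open to interpretation: Implications for bias and polarization,'' \emph{Journal of the European Economic Association}, 17, 1470--1501.

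Gallo, E. and A. Langtry (2020): ``Social networks, confirmation bias and shock elections,'' arXiv:2011.00520.

Gallo, S. and D. Y. Takahashi (2014): ``Attractive regular stochastic chains: perfect simulation and phase transition,'' \emph{Ergodic Theory and Dynamical Systems}, 34; arXiv:1110.6530.

Golub, B. and M. O. Jackson (2010): ``Naive learning in social networks and the wisdom of crowds,'' \emph{American Economic Journal: Microeconomics}, 2, 112--149.

Grimmett, G. R., S. Janson, and J. R. Norris (2016): ``Influence in product spaces,'' \emph{Advances in Applied Probability}, 48A; arXiv:1207.1780.

Hisakado, M. and S. Mori (2011): ``Digital herders and phase transition in a voting model,'' \emph{Journal of Physics A}, 44, 275204.

Hulse, P. (2006): ``An example of non-unique $g$-measures,'' \emph{Ergodic Theory and Dynamical Systems}, 26, 439--445.

Jadbabaie, A., P. Molavi, A. Sandroni, and A. Tahbaz-Salehi (2012): ``Non-Bayesian social learning,'' \emph{Games and Economic Behavior}, 76, 210--225.

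Katz, E. and P. F. Lazarsfeld (1955): \emph{Personal Influence}, Free Press.

Rabin, M. and J. L. Schrag (1999): ``First impressions matter: A model of confirmatory bias,'' \emph{Quarterly Journal of Economics}, 114, 37--82.

Rodr\'iguez Farr\'es, P. and J. Cerquides (2026): ``Contagious misinterpretations: Social learning with shared interpretations,'' arXiv:2610.20381.

Russo, L. (1982): ``An approximate zero-one law,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 61, 129--139.

Sgroi, D. (2002): ``Optimizing information in the herd: Guinea pigs, profits, and welfare,'' \emph{Games and Economic Behavior}, 39, 137--166.

Sikder, O., R. E. Smith, P. Vivo, and G. Livan (2020): ``A minimalistic model of bias, polarization and misinformation in social networks,'' \emph{Scientific Reports}, 10.

Talagrand, M. (1994): ``On Russo's approximate zero-one law,'' \emph{Annals of Probability}, 22, 1576--1587.

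Woess, W. (2000): \emph{Random Walks on Infinite Graphs and Groups}, Cambridge University Press.

\endgroup

\appendix

\section{Auxiliary definitions and lemmas}

For $z\in[0,m]$, let $\PP_z$ make the $\omega_t$ i.i.d.\ with
\[
\PP_z(\omega_t=\pm1)=\tfrac12(1-c\pm z)\ge q,\qquad \PP_z(\omega_t=0)=c .
\]
The true law is $\PP_m$. Write $S_t=\sum_{s\le t}\xi_s$ and $\Sigma(t)=\sum_{r<t}K(r)$, and set $\xi_s=0$ for $s\le0$. Since $K\ge0$, induction shows that the readings \eqref{eq:reduced} are nondecreasing in $\omega$, and that they are at least as large under favorable ties as under adverse ties.

Let $\omega^{t,\pm}$ be $\omega$ with its $t$-th entry set to $\pm1$. For a nondecreasing $\{0,1\}$-valued function $F$, date $t$ is \emph{pivotal} if $F(\omega^{t,+})\ne F(\omega^{t,-})$. Let $I_t^z(F)$ be the probability of this event under $\PP_z$. If $F$ depends on finitely many dates, differentiation gives Russo's formula,
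\begin{equation}\label{eq:russo}
\frac{d}{dz}\EE_zF=\frac12\sum_tI^z_t(F).
\end{equation}
I use three known inequalities.
\begin{itemize}
\item \emph{Influence inequality} (Bourgain et al., 1992; in this form, Grimmett, Janson and Norris, 2016, Theorem 2.3). There is a universal $c_0>0$ such that every nonconstant $F$ as above that depends on finitely many dates satisfies
\begin{equation}\label{eq:influence}
\sum_tI_t^z(F)\ge c_0\,\EE_zF\,(1-\EE_zF)\log\frac1{\max_tI_t^z(F)} .
\end{equation}
\item \emph{Harris's inequality.} The probability of an intersection of countably many decreasing events of independent variables is at least the product of their probabilities.
\item \emph{Hoeffding's inequality.} If $|X|\le w$, then $\EE e^{\lambda(X-\EE X)}\le e^{\lambda^2w^2/2}$ for all real $\lambda$. Hence a sum of independent variables bounded by $w_1,w_2,\dots$ exceeds its mean by at least $y>0$ with probability at most $\exp\big(-y^2/(2\sum_r w_r^2)\big)$.
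\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $\theta>\frac12$. Set $\omega_t=1$ if $s_t=1$, or if $s_t$ is ambiguous and $u_t\le1-\gamma$. Set $\omega_t=-1$ if $s_t=0$, or if $s_t$ is ambiguous and $u_t>\gamma$. Otherwise set $\omega_t=0$. These variables have the stated law. If $\omega_t\ne0$, every reader reads $\omega_t$. If $\omega_t=0$, reader $i$ reads $+1$ exactly when $\alpha_{i,t-1}\ge\beta_{i,t-1}$.

If the readers have agreed up to date $t$, then \eqref{eq:update} gives $\alpha_t-\beta_t=b\sum_{s\le t}\xi_sW^{t-s}\one_A$. This equals $bx_t$ at every reader, so they agree at date $t+1$. For $\theta<\frac12$, reverse all signs.
\end{proof}

\begin{lemma}[properties of the echo]\label{lem:echo}
Every echo satisfies the following.
\begin{enumerate}
\item[(a)] $K(0)=1$ and $b^r\le K(r)\le1$.
\item[(b)] $K(r')\le K(r)/b$ whenever $r'\ge r$.
\item[(c)] $\sum_{r\ge R}|K(r+1)-K(r)|\le K(R)/b$ for even $R$.
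\item[(d)] $\Sigma(t)\ge\phi t$, and $\sum_r|K(r)-\phi|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $W^{r+1}\ge bW^r$ entrywise, $K(r+1)\ge bK(r)$. This gives (a). The matrix $W$ is self-adjoint with respect to $\pi$, and $K(r)=\langle\one_A,W^r\one_A\rangle_\pi/\phi$. Therefore
\[
K(r)=\int\lambda^r\,d\nu(\lambda)
\]
for a probability measure $\nu$ on the spectrum of $W$, with $\nu(\{1\})=\phi$. The spectrum is a finite subset of $[2b-1,1]$. As $\sum_{r<t}\lambda^r\ge0$, part (d) follows.

For even $r\le r'$, we have $K(r')\le\int|\lambda|^rd\nu=K(r)$. For odd $r\le r'$, we have $K(r')\le K(r-1)\le K(r)/b$. This is (b). Finally,
\begin{equation}\label{eq:lambda}
1-\lambda\le(1-|\lambda|)/b\qquad\text{on }[2b-1,1],
\end{equation}
so the sum in (c) is at most $b^{-1}\int|\lambda|^Rd\nu=K(R)/b$.
\end{proof}

\begin{lemma}[convergence]\label{lem:dichotomy}
(a) Let $z\in[0,m]$. Under either tie rule, $\PP_z$-almost surely, either $x_t\to+\infty$ and $S_t/t\to z+c$, or $x_t\to-\infty$ and $S_t/t\to z-c<0$.

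(b) Under adverse ties, $\PP_0(x_t\to+\infty)\ge q/2$.
\end{lemma}

\begin{proof}
(a) Let $Z=\sum_r|K(r)-\phi|$, so that $|x_t-\phi S_t|\le Z$. Fix an integer $M>Z/\phi$, and condition on the history up to date $t$.

Suppose $S_t\ge0$. With probability at least $q^M$, the next $M$ entries of $\omega$ equal $+1$. The later entries, with zeros replaced by $+1$, have mean $z+c>0$. Their partial sums thus stay nonnegative forever with positive probability. On these two events, $S_s\ge M$ and $x_s>0$ for all $s\ge t+M$. The case $S_t<0$ is symmetric, because $z-c<0$.

The event that $x_s$ is eventually positive or eventually negative therefore has conditional probability bounded away from zero. By L\'evy's zero-one law, it has probability one. The law of large numbers gives the limit of $S_t/t$, and hence that of $x_t$.

(b) Start a process $\xi$ with $\omega_1=-1$ and favorable ties. Start $\xi'$ with $\omega_1=+1$ and adverse ties, and give both the same later entries. If $\xi'\ge\xi$ up to date $t$, then $x'_t\ge x_t+2K(t-1)>x_t$, so $\xi'_{t+1}\ge\xi_{t+1}$. Under $\PP_0$, the process $-\xi$ has the law of $\xi'$. Hence
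\[
\PP_0(x'_t\to+\infty)\ge\PP_0(x_t\to+\infty)=\PP_0(x'_t\to-\infty).
\]
By (a), the left side is at least $\frac12$. Multiply by $\PP_0(\omega_1=1)\ge q$.
\end{proof}

The next lemma concerns modified interpretation rules. Fix an integer $L\ge3$ and put
\[
h=b^{2L},\qquad\delta_L=\frac{8\log(L/2)}{L-2}.
\]
Let $K$ be any nonnegative sequence with $K(r)\ge b^r$ for $r<2L$, and let $\rho\in\mathbb{R}$. Set $\chi_t=1$ if $t\ge L$ and $\xi_{t-L+1},\dots,\xi_t$ are not all equal. Otherwise set $\chi_t=0$. Given \emph{switches} $v_t\in\{0,1\}$, modify \eqref{eq:reduced} so that a zero at date $t+1$ is read as $+1$ if and only if
\[
x_t+\rho+h\,v_{t+1}\chi_t>0 .
\]
The \emph{plain rule} $(K,\rho)$ has all switches off, and the \emph{boosted rule} has all switches on. The plain rule $(K,0)$ is \eqref{eq:reduced} with adverse ties.

\begin{lemma}[evidence outweighs a boost]\label{lem:boost}
(a) The readings are nondecreasing in $(\omega,v)$.

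(b) Let $U$ be an increasing event of finitely many readings, and let $0\le z\le m-\delta_L$. Then
\[
\PP_z(\text{the boosted readings lie in }U)\le\PP_{z+\delta_L}(\text{the plain readings lie in }U).
\]
\end{lemma}

\begin{proof}
(a) Suppose $\xi\le\xi'$ up to date $t$. Since $2b^{2L-1}>h$,
\begin{equation}\label{eq:slack}
\text{if $\xi$ and $\xi'$ differ at a date in $(t-2L,t]$, then }x'_t>x_t+h .
\end{equation}
If they do not differ there, then $\chi'_t=\chi_t$ and $x'_t\ge x_t$. In both cases, larger inputs $(\omega,v)$ give a weakly larger next reading.

(b) Cut the dates into consecutive blocks $B_1,B_2,\dots$ of length $L$. Turn all switches of a block on with probability $w$ and off otherwise, independently across blocks and of $\omega$. Let $\Phi(z,w)$ be the probability of $U$. Let $I_s$ be the probability that date $s$ is pivotal, and let $J_j$ be the probability that the switch of $B_j$ is pivotal. As in \eqref{eq:russo},
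\[
\partial_z\Phi=\tfrac12\sum_sI_s,\qquad\partial_w\Phi=\sum_jJ_j .
\]

Fix $\omega$ and the other switches so that $B_j$ is pivotal. Let $\xi^0\notin U$ and $\xi^1\in U$ be the readings with $B_j$ off and on. They first differ at some date $t+1\in B_j$, and necessarily $\chi_t=1$. Their common readings in $(t-L,t]$ therefore consist of $N_+\ge1$ pluses and $N_-\ge1$ minuses, with $N_++N_-=L$. These dates lie in $B_{j-1}\cup B_j$.

Take one of the minus dates $s$, and keep $B_j$ off. Setting $\omega_s=-1$ produces $\xi^0$. Setting $\omega_s=+1$ produces a sequence that equals $\xi^1$ before $s$ and exceeds it at $s$. By \eqref{eq:slack}, it stays at least as large as $\xi^1$ until the end of $B_j$, although it lacks the boost. Afterwards the two sequences use the same inputs, so the order persists. The new sequence thus lies in $U$.

Hence all $N_-$ minus dates are pivotal when $B_j$ is off. By the symmetric argument, all $N_+$ plus dates are pivotal when $B_j$ is on. Since
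\[
(1-w)N_-+wN_+\ge\psi(w):=1+(L-2)\min\{w,1-w\},
\]
we obtain $\sum_{s\in B_{j-1}\cup B_j}I_s\ge\psi(w)J_j$. Summing over $j$ gives $\partial_w\Phi\le4\,\partial_z\Phi/\psi(w)$. Therefore $\Phi\big(z+\int_w^14/\psi,\ w\big)$ is nonincreasing in $w$. As $\int_0^14/\psi=\delta_L$, it follows that $\Phi(z,1)\le\Phi(z+\delta_L,0)$.
\end{proof}

\begin{lemma}[the effect of one signal]\label{lem:small}
Let echoes $K_n$ converge pointwise to a summable $K_\infty$. Let $F_n(\omega)$ indicate that $x_t\to+\infty$ under the plain rule $(K_n,0)$, and put $P_n(z)=\EE_zF_n$. For every $\varepsilon>0$ and $\delta\in(0,m/4]$, there is $n_0$ such that
\[
I^z_t(F_n)\le\varepsilon+\frac{P_n(z+2\delta)-P_n(z)}{q}
\qquad\text{for all }n\ge n_0,\ t\ge1,\ z\in[0,m/2].
\]
\end{lemma}

\begin{proof}
Couple $\omega\sim\PP_z$ and $\omega'\sim\PP_{z+\delta}$ through i.i.d.\ pairs. With probability $\delta/2$, let $(\omega_s,\omega'_s)=(-1,+1)$ and call $s$ a \emph{gift}. Otherwise let $\omega_s=\omega'_s$.

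\emph{Step 1: constants.} Write $\Lambda(R)=\sum_{r\ge R}K_\infty(r)$, and note that $\Lambda(R)\ge b^R$. Choose the following integers in order. None of them depends on $n$, $t$ or $z$.
\begin{enumerate}
\item[(i)] Choose $k$ so that the following holds with probability at least $1-\varepsilon/3$. There are at least $1/b$ gifts in $(t,t+k]$ and, if $t>k$, $\omega$ takes both values $+1$ and $-1$ in $[t-k,t)$.
\item[(ii)] Choose $L>2k$ with $\delta_L\le\delta$ and $4\Lambda(L)<b^{2k}$. Then $h=b^{2L}\le\Lambda(L)$.
\item[(iii)] Choose $R\ge L$ with $3\Lambda(R)\le h$.
\item[(iv)] Choose $T_1$ so that, with probability at least $1-\varepsilon/3$, $\omega$ has $R$ consecutive entries $+1$ in $(t,t+T_1]$.
\item[(v)] Choose $T_2>\max\{T_1,k\}$ so that, with probability at least $1-\varepsilon/3$, there are at least $T_1/b$ gifts in $(t+T_1,t+T_2]$.
\end{enumerate}
Let $\mathcal{G}$ be the intersection of the three events. It has probability at least $1-\varepsilon$.

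Put $E_n=K_n-K_\infty$ and $V_n=\sum_r|E_n(r+1)-E_n(r)|$. Lemma \ref{lem:echo}(c) holds for $K_n$ and, by Fatou's lemma, for $K_\infty$. Hence $\limsup_nV_n\le2K_\infty(r)/b$ for every even $r$, and so $V_n\to0$. Also $\sup_r|E_n(r)|\le V_n$, because $E_n(0)=0$. Take $n_0$ so that $2T_2V_n\le\Lambda(R)$ for $n\ge n_0$.

\emph{Step 2: two processes.} Let $\xi$ be the plain readings of $\omega^{t,+}$. Let $\xi'$ use $\omega$ before date $t$, the entry $-1$ at date $t$, and $\omega'$ after date $t$, with the switches on exactly after date $t$. Both use $K_n$ and $\rho=0$. I claim that
\begin{equation}\label{eq:claim}
\text{on }\mathcal{G},\quad x'_s\ge x_s\text{ for all large }s .
\end{equation}

Call $s$ a \emph{loss} if $\xi'_s<\xi_s$. The first loss is at $t$. A later loss at $s+1$ requires
\begin{equation}\label{eq:loss}
\omega_{s+1}=\omega'_{s+1}=0,\qquad x_s>0,\qquad x'_s+h\chi'_s\le0 .
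\end{equation}
Suppose that, at some date, there have been at most $j$ losses and at least $j/b$ gifts since the last loss. By Lemma \ref{lem:echo}(b), the weight of each loss in $x'-x$ is at most $1/b$ times the smallest weight of these gifts. Thus $x'\ge x$ at that date, and the next date is not a loss. By induction, $x'\ge x$ from then on. To prove \eqref{eq:claim}, it suffices to find such a date.

Let $H=\sum_{r\ge L}K_n(r)\xi_{t-r}$. It is unchanged if $\xi$ is replaced by $\xi'$. For $t\le s\le t+T_2$,
\begin{equation}\label{eq:far}
\Big|x_s-H-\sum_{r<L}K_n(r)\xi_{s-r}\Big|\le2\Lambda(L)+2T_2V_n\le3\Lambda(L),
\end{equation}
and the same holds for $(x',\xi')$. Indeed, $\sum_{r\ge L}K_\infty(r)\xi_{s-r}$ is at most $\Lambda(L)$ in absolute value. The sum $\sum_{r\ge L}E_n(r)\xi_{s-r}$ changes by at most $|E_n(L)|+V_n\le2V_n$ when $s$ increases by one. Write $\Sigma_n(L)=\sum_{r<L}K_n(r)\ge1$.

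\emph{Case 1: $|H|<\Sigma_n(L)-4\Lambda(L)$.} Let $\sigma\le t+T_1$ be the last date of a run as in (iv). There are at most $T_1$ losses up to $\sigma$, and they all occur by date $\sigma-R$. Suppose that $\sigma\le s<t+T_2$ and that there is no loss in $(\sigma,s]$. Then
\[
x'_s\ge x_s-2\Lambda(R)-2T_1V_n\ge x_s-h .
\]
By \eqref{eq:loss}, a loss at $s+1$ would force $\chi'_s=0$ and $|x'_s|<h$. Since $s\ge R\ge L$, the last $L$ readings of $\xi'$ would all be equal. But then \eqref{eq:far} gives
\[
|x'_s|\ge\Sigma_n(L)-|H|-3\Lambda(L)>\Lambda(L)\ge h,
\]
a contradiction. So there is no loss in $(\sigma,t+T_2]$. By (v), the date $t+T_2$ has the required property with $j=T_1$.

\emph{Case 2: $H\ge\Sigma_n(L)-4\Lambda(L)$.} Then $H>0$, so $t>L>k$. By (i), both processes read $+1$ at some date in $[t-k,t)$. For $t\le s\le t+k$, this reading has age at most $2k<L$. Thus \eqref{eq:far} gives
\[
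x'_s\ge H-\Sigma_n(L)+2b^{2k}-3\Lambda(L)\ge2b^{2k}-7\Lambda(L)>0 .
\]
By \eqref{eq:loss}, there is no loss in $(t,t+k]$. By (i), the date $t+k$ has the required property with $j=1$.

\emph{Case 3: $H\le-\Sigma_n(L)+4\Lambda(L)$.} Using a reading $-1$ in $[t-k,t)$, the same estimate gives $x_s<0$ for $t\le s\le t+k$. We conclude as in Case 2. This proves \eqref{eq:claim}.

\emph{Step 3: the bound.} Let $F^*$ indicate that $x_s>0$ for all large $s$ under the boosted rule. Apply Lemma \ref{lem:boost}(b) to $\{x_T>0\}$ and let $T\to\infty$. Fatou's lemma and Lemma \ref{lem:dichotomy}(a) give
\[
\EE F^*(\omega')\le P_n(z+\delta+\delta_L)\le P_n(z+2\delta).
\]
By Lemma \ref{lem:boost}(a), the boosted readings of $(\omega')^{t,-}$ are at least $\xi'$. So if $t$ is pivotal for $F_n$ and $\mathcal{G}$ occurs, then \eqref{eq:claim} gives
\[
F^*\big((\omega')^{t,-}\big)=1\quad\text{and}\quad F_n(\omega^{t,-})=0 .
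\]
This last event therefore has probability at least $I^z_t(F_n)-\varepsilon$. It is independent of $(\omega_t,\omega'_t)$, which equals $(-1,-1)$ with probability at least $q$. Since $F^*(\omega')\ge F_n(\omega)$ always,
\[
q\big(I^z_t(F_n)-\varepsilon\big)\le\EE\big[F^*(\omega')-F_n(\omega)\big]\le P_n(z+2\delta)-P_n(z).\qedhere
\]
\end{proof}

\section{Proofs of main propositions and corollaries}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let $\theta>\frac12$. For every agent $i$, $(W^r\one_A)_i$ converges to $\phi$ geometrically. By \eqref{eq:update},
\[
\alpha_{i,t}-\beta_{i,t}=b\phi S_t+O(1),\qquad\alpha_{i,t}+\beta_{i,t}=b\phi t+O(1).
\]
By Lemma \ref{lem:dichotomy}(a), $y_{i,t}\to\frac12(1+m+c)=y_r$ if $x_t\to+\infty$, and $y_{i,t}\to\frac12(1+m-c)=y_l$ otherwise. The case $\theta<\frac12$ is the mirror image.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transient}]
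Every subsequence of $(K_n)$ has a further subsequence that converges pointwise. We may therefore assume that $K_n\to K_\infty$ with $K_\infty$ summable. Use the notation of Lemma \ref{lem:small}. Adverse ties can only lower the readings, so $p_n\ge P_n(m)$. Put $M_n(z)=\sup_tI^z_t(F_n)$.

Let $F_{n,T}=\one\{x_T>0\}$. By Lemma \ref{lem:dichotomy}(a), $F_{n,T}\to F_n$ almost surely as $T\to\infty$. Moreover, for every $t$,
\[
I^z_t(F_{n,T})\le M_n(z)+2q^{-1}\,\PP_z(F_{n,T}\ne F_n).
\]
Apply \eqref{eq:russo} and \eqref{eq:influence} to $F_{n,T}$, integrate over $z\in[0,m/2]$, and let $T\to\infty$. Fatou's lemma yields
\[
1\ge\frac{c_0}2\int_0^{m/2}P_n(z)\big(1-P_n(z)\big)\log\frac1{M_n(z)}\,dz .
\]
The function $P_n$ is nondecreasing, and $P_n(0)\ge q/2$ by Lemma \ref{lem:dichotomy}(b). Let $\bar M_n$ be the average of $M_n$ over $[0,m/2]$. Jensen's inequality gives
\begin{equation}\label{eq:final}
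1\ge\frac{c_0qm}{8}\,\big(1-P_n(m)\big)\log\frac1{\bar M_n}.
\end{equation}
Since $0\le P_n\le1$, we have $\int_0^{m/2}[P_n(z+2\delta)-P_n(z)]\,dz\le2\delta$. Lemma \ref{lem:small} then shows that $\bar M_n\le\varepsilon+4\delta/(qm)$ for large $n$. As $\varepsilon$ and $\delta$ are arbitrary, $\bar M_n\to0$. By \eqref{eq:final}, $P_n(m)\to1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\eta_s$ be $\omega_s$ with zero replaced by $-1$. These variables are i.i.d.\ with mean $-\kappa$. Put $X_t=\sum_{s\le t}K(t-s)\eta_s$. If $\omega_1=-1$ and $X_t<0$ for all $t\ge1$, then $\xi=\eta$ under either tie rule, and society reaches the more-biased consensus. All these events are decreasing, so Harris's inequality gives
\begin{equation}\label{eq:harris}
1-p\ge q\prod_{t\ge1}\PP(X_t<0).
\end{equation}
We have $\EE X_t=-\kappa\Sigma(t)$ and $\sum_{r<t}K(r)^2\le\Sigma(t)$. By Hoeffding's inequality,
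\begin{equation}\label{eq:hoeffding}
\PP(X_t\ge0)\le e^{-\kappa^2\Sigma(t)/2}.
\end{equation}
Finally, $\Sigma(t)\ge\phi t$, and
\[
-\sum_{t\ge1}\log\big(1-e^{-\kappa^2\phi t/2}\big)\le\frac2{\kappa^2\phi}\int_0^\infty-\log(1-e^{-y})\,dy=\frac2{\kappa^2\phi}\sum_{j\ge1}\frac1{j^2}\le\frac4{\kappa^2\phi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lockin}]
Constants in this proof may depend on $Q$. Use the inner product $\langle f,f'\rangle=\sum_jd_jf_jf'_j$, and write
\[
\mathcal{E}(f)=\langle f,(\mathbb{I}-W)f\rangle=(1-b)\sum_{\text{links }ij}(f_i-f_j)^2 .
\]
The first two steps are standard random walk estimates.

\emph{Step 1: $\Sigma(t)\ge c_1\log t$ for all $t\ge16$ and some $c_1>0$.} Let $\ell=t^{1/4}$ and
\[
f_j=\max\Big\{0,\ 1-\frac{\log(1+\operatorname{dist}(o,j))}{\log\ell}\Big\}.
\]
By \eqref{eq:growth}, $\langle f,f\rangle\le Q\ell^2$. Across a link from distance $r$ to distance $r+1$, the function $f$ changes by at most $1/((r+1)\log\ell)$. The links with $2^k\le r+1<2^{k+1}$ thus contribute at most $4Q/\log^2\ell$ to $\mathcal{E}(f)$. Only $k\le\log_2\ell$ contributes, so $\mathcal{E}(f)\le C/\log t$.

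The matrix $M=\mathbb{I}-(1-1/t)W$ is positive definite, and $\langle f,Mf\rangle\le\langle f,f\rangle/t+\mathcal{E}(f)\le C'/\log t$. By the Cauchy--Schwarz inequality,
\[
d_o^2=\langle f,\one_o\rangle^2\le\langle f,Mf\rangle\langle\one_o,M^{-1}\one_o\rangle\le\frac{C'd_o}{\log t}\sum_{r\ge0}(1-1/t)^rK(r).
\]
Cut the last sum into blocks of length $t$. By Lemma \ref{lem:echo}(b), it is at most $\sum_{j\ge0}e^{-j}\Sigma(t)/b\le2\Sigma(t)/b$. The claim follows.

\emph{Step 2: the echo becomes small.} Let $r\ge1$ and $f=W^r\one_o$. Then $f_o=K(r)$ and $\sum_jd_jf_j=d_o\le Q$. By \eqref{eq:lambda},
\[
\mathcal{E}(f)=d_o\int\lambda^{2r}(1-\lambda)\,d\nu\le\frac{Q}{2br}.
\]
Let $k\le n$. Among the $k$ agents nearest to $o$, one has $f_j\le Q/k$, and her distance from $o$ is less than $k$. The Cauchy--Schwarz inequality along a shortest path gives
\[
K(r)\le\frac Qk+\sqrt{\frac{kQ}{2b(1-b)r}} .
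\]
Put $\varepsilon=\kappa^2c_1/16$. We can thus fix $k$ and $R$ so that $K(r)\le\varepsilon$ for all $r\ge R$ whenever $n\ge k$. If $n<k$, then $\phi\ge k^{-2}$ and Proposition \ref{prop:lower} suffices. Assume $n\ge k$.

\emph{Step 3.} With $X_t$ as in \eqref{eq:harris}, we have $X_t\le R+\sum_{R\le r<t}K(r)\eta_{t-r}$. The right side has mean at most $2R-\kappa\Sigma(t)$. By Step 1, this is at most $-\kappa\Sigma(t)/2$ for $t\ge t_0$, where $t_0\ge16$ does not depend on the network. Since $\sum_{R\le r<t}K(r)^2\le\varepsilon\Sigma(t)$, Hoeffding's inequality gives
\[
\PP(X_t\ge0)\le\exp\Big(-\frac{\kappa^2\Sigma(t)}{8\varepsilon}\Big)\le t^{-2}\qquad\text{for }t\ge t_0 .
\]
For $t<t_0$, use \eqref{eq:hoeffding} with $\Sigma(t)\ge1$. Then \eqref{eq:harris} yields
\[
1-p\ge q\,\big(1-e^{-\kappa^2/2}\big)^{t_0}\prod_{t\ge2}(1-t^{-2})>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
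Choose $L\ge3$ with $\delta_L\le m/2$ and $\Lambda(L)\le\frac14$. Put $h=b^{2L}$, and choose $R\ge2L$ with $\Lambda(R)\le h/4$. By enlarging $C$, we may assume $\phi\le1/(4R)$. Let $\bar K(r)=K(r)\one\{r<R\}$. Write $\zeta^\rho$ for the readings under the plain rule $(\bar K,\rho)$, and $\bar x_t$ for the corresponding weighted sums.

Under this rule, the last $R$ readings form a finite Markov chain. Two copies with the same entries $\omega$ agree after $R$ consecutive entries $+1$, whatever their pasts. So there is a stationary mean $M(z,\rho)$ with
\begin{equation}\label{eq:doeblin}
\big|\EE_z[\zeta^\rho_{s+r}\mid\text{history up to }s]-M(z,\rho)\big|\le2(1-q^R)^{\lfloor r/R\rfloor}.
\end{equation}

\emph{Step 1: $M(m,-h/2)\ge m/2$.} The sequence $-\zeta^{h/2}(-\omega)$ follows the nonzero entries of $\omega$, and it reads a zero as $+1$ exactly when its own weighted sum is at least $h/2$. It is therefore at most $\zeta^{h/2}(\omega)$. Since $\PP_0$ is symmetric, $M(0,h/2)\ge0$.

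Passing from $z=0$ to $z=m/2$ turns a fraction $m/4$ of the entries from $-1$ to $+1$ and lowers no reading. Hence $M(m/2,h/2)\ge m/2$.

If the last $L$ readings are equal, then
\[
|\bar x_t|\ge1-\sum_{L\le r<R}K(r)\ge1-\Lambda(L)-R\phi\ge\tfrac12>h/2 .
\]
So after date $L$, the boosted rule $(\bar K,-h/2)$ is the same as the plain rule $(\bar K,h/2)$. Apply Lemma \ref{lem:boost}(b) to the event that the reading at date $T$ is $+1$, and let $T\to\infty$. This gives
\[
M(m,-h/2)\ge M(m/2+\delta_L,-h/2)\ge M(m/2,h/2)\ge m/2 .
\]

\emph{Step 2: large deficits are rare.} Let $\zeta=\zeta^{-h/2}$ and $Y_t=\sum_{s\le t}\zeta_s$, with $Y_t=0$ for $t\le0$. Work under $\PP_m$. By Step 1 and \eqref{eq:doeblin}, there is $T=T(R,q,m)$ such that $Y_{s+T}-Y_s$ has conditional mean at least $mT/4$, given any history up to $s$.

Let $\lambda=m/(2T)$. By Hoeffding's inequality, $(e^{-\lambda Y_{jT}})_{j\ge0}$ is a supermartingale. The maximal inequality gives
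\begin{equation}\label{eq:deficit}
\PP\Big(\inf_tY_t<-\frac h{4\phi}\Big)\le\exp\Big(\lambda T-\frac{\lambda h}{4\phi}\Big).
\end{equation}

\emph{Step 3: comparison.} Suppose that $Y_t\ge-h/(4\phi)$ for all $t$. I show by induction that the true readings satisfy $\xi\ge\zeta$. If this holds up to date $t$, then \eqref{eq:tail} gives
\[
x_t\ge\sum_{s\le t}K(t-s)\zeta_s\ge\bar x_t+\phi Y_{t-R}-\Lambda(R)\ge\bar x_t-h/2,
\]
so $\xi_{t+1}\ge\zeta_{t+1}$. Thus $S_t$ is bounded below, and Lemma \ref{lem:dichotomy}(a) gives $x_t\to+\infty$ almost surely on this event. Hence $1-p$ is at most the right side of \eqref{eq:deficit}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tori}]
For $D\le2$, condition \eqref{eq:growth} holds with $Q=16$, and Proposition \ref{prop:lockin} applies.

Let $D\ge3$. The eigenvalues of $W$ are indexed by the integer vectors $k\in(-\ell/2,\ell/2]^D$, and they equal
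\[
\lambda_k=1-\frac{2(1-b)}D\sum_{j=1}^D\sin^2(\pi k_j/\ell).
\]
Since $\sin^2(\pi k_j/\ell)\ge4k_j^2/\ell^2$ and $\lambda_k\ge2b-1$, we have $|\lambda_k|\le\exp(-c_2|k|^2/\ell^2)$ with $c_2=8\min\{b,1-b\}/D$. Comparison with a Gaussian integral gives
\[
|K(r)-\phi|\le\ell^{-D}\sum_{k\ne0}e^{-c_2r|k|^2/\ell^2}\le Cr^{-D/2}\qquad\text{for }r\ge1,
\]
where $C$ does not depend on $\ell$. Thus \eqref{eq:tail} holds with $\Lambda(R)=C'R^{1-D/2}$. Apply Propositions \ref{prop:lower} and \ref{prop:upper} with $\phi=1/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cayley}]
Sufficiency is Proposition \ref{prop:transient}. Conversely, suppose that $K_n\to K_\infty$ along a subsequence, with $K_\infty$ not summable. In a regular network of degree $d$, we have $(\hat g^{\,j})_{oo}\le1/d$ for $j\ge1$, and so $K(r)\le b^r+1/d$. The degrees are therefore bounded along this subsequence.

Pass to a further subsequence along which the number of generators is constant and, after numbering the generators, each word in them is eventually trivial or eventually nontrivial. The eventually trivial words are the relations of a limit group $\Gamma$. Each ball in its Cayley graph eventually coincides with the corresponding ball in the network. Hence $K_\infty$ is the return probability of the lazy walk on $\Gamma$, and this walk is recurrent.

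By Varopoulos's theorem (see Woess, 2000, Section 3), a finitely generated group with a recurrent Cayley graph is finite or contains $\mathbb{Z}$ or $\mathbb{Z}^2$ with finite index. Such a group is finitely presented and has at most quadratic growth. For large $n$, the $n$-th group satisfies the finitely many defining relations of $\Gamma$. It is thus a quotient of $\Gamma$, and its balls are no larger than those of $\Gamma$. Condition \eqref{eq:growth} then holds with a fixed $Q$, and Proposition \ref{prop:lockin} shows that $p_n\not\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
(a) The spectral representation gives $|K(r)-\phi|\le\lambda_*^r$, so Propositions \ref{prop:lower} and \ref{prop:upper} apply. In a complete network, every audience is homogeneous. The only eigenvalue other than $1$ is $b-\frac{1-b}{n-1}$, which lies in $[2b-1,b]$.

(b) Every audience has $\phi\ge1/(n(n-1))$. Proposition \ref{prop:lower} therefore gives $1-p\ge q\,e^{-4n^2/\kappa^2}$.

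In the $n$-paw, the pendant reader has $1/\phi=(n-1)(n-2)+2$. From any agent, one step of $W$ lands in the complete part with probability at least $b(1-b)$. Within that part, every entry of $W$ is at least $b(1-b)/(n-1)$. All rows of $W^2$ therefore share a common component of mass $b^2(1-b)^2$, and so
\[
|K(r)-\phi|\le\big(1-b^2(1-b)^2\big)^{\lfloor r/2\rfloor}.
\]
Proposition \ref{prop:upper} gives $1-p\le\exp(-\Omega(n^2))$.
\end{proof}

\end{document}
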